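# Near-Optimal Stochastic Knapsack Policies Can Need Exponentially Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for the stochastic knapsack problem returns a whole policy, and we ask how small a near-optimal policy can be. Suppose that at most $d$ items fit in the knapsack, and that we may lose an $\epsilon$ fraction of a known bound on the total reward. We construct instances in which every such policy uses $\exp(\Omega(\min\{d,1/\epsilon\}))$ *different items* across its branches, even when it is given an $\epsilon$ fraction of extra capacity. These instances have rewards that are correlated with sizes. With deterministic rewards and three sizes per item, $2^{\Omega(d)}$ items are still needed at an accuracy of order $d^{-6}$. Consequently, at that accuracy and with sufficiently many items, any class of policies that is fixed in advance and always contains a near-optimal one is doubly exponential in $d$. We also show that the exponent $\min\{d,1/\epsilon\}$ is correct up to a factor $O(\log^3(d/\epsilon))$, with no extra capacity. This upper bound is an existence result, obtained by running a Metropolis chain on the unused capacity.

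## 1 INTRODUCTION

In the stochastic knapsack problem, items with random sizes and rewards are inserted one at a time, and the size of an item is seen only after it has been chosen. Think of a technician filling a shift with repair jobs of uncertain length. A good plan chooses each job in the light of how the earlier ones went. Only a few jobs are done in any one shift, but parts must be carried for every job that the plan might call for. How many jobs is that?

This question is central to the optimistic planner `OpStoK` of Pike-Burke and Grünewälder (2017). Most optimistic planners recommend a first action, whereas `OpStoK` searches over entire policies and returns one. With $K$ items and $s$ sizes per item, there are
$$N_d=\prod_{i=0}^{d-1}(K-i)^{s^i}\tag{1}$$
policies of depth $d$. The confidence intervals of `OpStoK` take a union bound over all of them, so its sample bounds contain the factor $\log N_d$, which is exponential in $d$.

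One might expect (1) to be very wasteful. The remaining capacity is a single number, the optimal value is monotone in it, and only an approximate solution is wanted. Indeed, if items could be reused, $d/\epsilon+1$ of them would be enough (Appendix B.2). We show that the rule that each item is played at most once changes this completely. The set of unplayed items can store a random string, and each string can call for an item of its own.

### 1.1 Related Work

Dean et al. (2008) showed that a fixed ordering of the items is within a constant factor of optimal. Gupta et al. (2011) extended this to correlated rewards and sizes. Dean et al. (2008) also proved PSPACE-hardness for several variants. Such results concern computation, and do not say how many items a near-optimal policy must use.

The closest work concerns *block-adaptive* policies. Bhalgat et al. (2011) showed that, with capacity $(1+\epsilon)B$, a near-optimal policy can be arranged as a tree with a bounded number of blocks of items. Li and Yuan (2013) obtained $2^{\mathrm{poly}(1/\epsilon)}$ blocks and also treated correlated rewards. Fu et al. (2018) obtained $2^{O(\epsilon^{-3})}$ blocks for a class of dynamic programs with a constant number of levels. We know of no earlier lower bound showing that exponential dependence on $1/\epsilon$ is needed.

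Barak and Talgam-Cohen (2026) study how often a policy must observe the capacity, and show that $\tilde O(1/\epsilon)$ observations suffice when all items are large. Dughmi et al. (2025) find small sufficient sets of items in a different model, where sizes are known and availability is random. Our measure is analogous to the menu size of an auction (Babaioff et al., 2017).

We borrow several tools. A rare, very large size acts as a deadline in the examples of Gupta et al. (2011). Storing bits in low-order digits of sizes is standard in knapsack reductions. Discretising by value appears in Dean et al. (2008), and the rounding and blocking steps of Appendix B.3 adapt Li and Yuan (2013) and Fu et al. (2018). Our compression step uses the Metropolis rule for an involution (Tierney, 1998). The idea of moving a hidden Laplace variable so that decisions rarely change comes from the lazy leader algorithm of Kalai and Vempala (2005).

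### 1.2 Our Contribution

Theorem 1 shows that $\exp(\Omega(1/\epsilon))$ items may be needed when rewards can be correlated with sizes. Theorem 2 gives $2^{\Omega(d)}$ items for deterministic rewards and three sizes, at accuracy of order $d^{-6}$. In that setting, Corollary 3 shows that no pruning fixed in advance can improve the form $K^{2^{\Theta(d)}}$ of (1) for large $K$.

Proposition 4 gives a method for compressing policies. It yields upper bounds that match Theorem 1 up to logarithmic factors in the exponent, both without extra capacity (Theorem 5) and for block policies with extra capacity (Theorem 6).

## 2 PROBLEM FORMULATION

We use the model of Pike-Burke and Grünewälder (2017). There are $K$ items and a capacity $B$. Item $i$ has a bounded reward $R_i\ge0$ and a size $C_i\ge\theta>0$, and $C_i$ takes at most $s$ values. The pairs $(R_i,C_i)$ are independent across items, but $R_i$ may depend on $C_i$. The *depth* is $d=\lfloor B/\theta\rfloor\ge1$.

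A policy maps the history so far to an unplayed item or to a decision to stop. An item that overflows the knapsack earns nothing and ends the run. We write $V_\Pi$ for the expected reward of $\Pi$ and $v^*$ for the optimal value at capacity $B$.

There is a known function $\Psi$ such that, almost surely, any items of total size at most $b$ have total reward at most $\Psi(b)$. We measure error in units of $\Psi(B)$, and call $\Pi$ *$\epsilon$-optimal* if $V_\Pi\ge v^*-\epsilon\Psi(B)$. This is implied by $V_\Pi\ge(1-\epsilon)v^*$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $[n]=\{1,\dots,n\}$.

### 2.1 Measuring a Policy

The *catalogue* of $\Pi$ is the set of items that it plays with positive probability, and $\mathrm{cat}(\Pi)$ is its cardinality. Let $\mathrm{seq}(\Pi)$ be the number of non-empty item sequences with which a run of $\Pi$ can begin. Then $\mathrm{cat}(\Pi)\le\mathrm{seq}(\Pi)$. We prove lower bounds on the first quantity and upper bounds on the second.

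A policy *has $T$ blocks* if there is a rooted tree with $T$ nodes, each carrying a list of items, such that every run inserts the lists along a path from the root, in order, until it ends.

Policies are deterministic. The catalogue lower bounds also cover randomised policies, since fixing the best random seed neither lowers the value nor enlarges the catalogue.

## 3 LOWER BOUNDS

Both constructions have three phases. In the first, we play $n$ *coins* of size 1 or 2, and follow each short coin $j$ by a *filler* $j$ of size 1. This always uses $2n$ units of capacity, and the unplayed fillers record $n$ random bits. In the second phase we play one *key*. In the third we play the remaining fillers, which tests whether the key suited the recorded bits. The main task is to show that a policy cannot escape this test by playing in some other order.

### 3.1 Integer Sizes

Let $n$ be a multiple of 4, and set $B=12n$, $p=1/(10n)$ and $\gamma=1-p$. A *large outcome with deadline $t$* has size $B-t$ and reward $6n$. It fits exactly when the capacity already used is at most $t$. All other outcomes are *small* and have reward 0. The items are as follows.

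- **Coin $j\in[n]$** has size 1 with probability $\gamma/2$ and size 2 with probability $\gamma^2/2$. Otherwise it is large with deadline $2j-2$.
- **Filler $j\in[n]$** has size 1 with probability $\gamma$. It is large with deadline $2j-1$ with probability $3p/4$, and large with deadline $4n+j$ with probability $p/4$.
- **Key $z$**, for each $z\subseteq[n]$ with $|z|=n/4$, is large with deadline $2n$ with probability $1/2$. Otherwise its size is $2n+J+\mathbf 1\{J\notin z\}$, where $J$ is uniform on $[n]$.

No reward exceeds its size, so we may take $\Psi(b)=b$. The depth is $12n$.

**Theorem 1** *In this instance, every policy with $V_\Pi\ge v^*-10^{-3}$ has $\mathrm{cat}(\Pi)>\frac14e^{n/32}$. This remains true if the policy is run with any capacity in $[B,B+1)$.*

The tolerance corresponds to $\epsilon=1/(12000n)$, and for this value $(1+\epsilon)B<B+1$. A run plays at most $12n+1$ items, so an $\epsilon$-optimal policy also needs $\exp(\Omega(1/\epsilon))$ blocks.

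### 3.2 Deterministic Rewards and Three Sizes

The keys above have up to $n+1$ sizes, and their rewards depend on their sizes. Both features can be removed if we ask for a higher, but still inverse polynomial, accuracy.

**Theorem 2** *There is a constant $c>0$ such that, for every $n\ge1$, there is an instance with $2^n+4n$ items, deterministic rewards, $s=3$, $B=d=6n$ and $\Psi(b)=b$, in which every policy with $V_\Pi\ge v^*-cn^{-5}$ has $\mathrm{cat}(\Pi)>2^{n-1}$.*

In this construction, small overflow probabilities give each item one or two preferred starting times. Tiny perturbations of the sizes then turn the two main outcomes of a key into two opposite inequalities, which only the correct key satisfies.

## 4 THE NUMBER OF POLICIES

A large tree may have a short description. However, a policy that must name exponentially many arbitrary items does not. This limits any attempt to replace (1) by a smaller count.

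**Corollary 3** *Let $K\ge2^n+8n$, and let $w$ be a probability distribution on a countable set of policies for $K$ items, chosen without knowledge of the instance. There is an instance with $K$ items, deterministic rewards, $s=3$, $B=d=6n$ and $\Psi(b)=b$ for which*
$$w\big(\{\Pi:V_\Pi\ge v^*-cn^{-5}\}\big)\le(16/K)^{2^{n-1}}.$$
*In particular, a class that contains such a policy for each of these instances has at least $(K/16)^{2^{d/6-1}}$ members.*

For $s=3$, equation (1) gives $N_d\le K^{3^d}$. Thus, for large $K$, only the constant in the top exponent can be improved. Similarly, suppose that a failure probability is divided among policies in advance, as in `OpStoK`, with $\Pi$ receiving $\delta_\Pi$. Then in some instance every near-optimal policy has $\log(1/\delta_\Pi)\ge2^{n-1}\log(K/16)$.

This is not a lower bound on sample complexity in general. Arguments that estimate the item distributions directly need no union bound over policies (Guo et al., 2021).

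## 5 COMPRESSING A POLICY

A *plan* with capacity $b>0$ is a rooted tree in which each node $v$ has a list of items and a capacity $b_v\ge0$. The root has capacity $b$, and the lists on any path are disjoint. Let $\mu_v$ be the law of the total size of the list at $v$. Each possible total $x$ either ends the plan or leads to a child $v'$ with $b_{v'}\le b_v-x$. In this section, sizes may be zero.

Let $g(v)$ be the expected reward from inserting the list at $v$ into capacity $b_v$. The *value* of the plan is the expected sum of $g(v)$ along the path given by independent draws from the laws $\mu_v$.

We would like to follow the plan using sizes that were guessed in advance, because the path would then be fixed. A reserve of capacity absorbs the errors in these guesses, and occasionally a guess is rejected in favour of the true size. The rejections must not bias the path. The Metropolis rule achieves this exactly.

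Suppose that paths have at most $H$ nodes, and put $\Lambda=\ln(2H^2/\epsilon)$.

> **Algorithm 1:** `Compress`$(q,\sigma,M)$
>
> Draw $W$ from the Laplace density $\frac12e^{-|w|}$ and start at the root. At each node $v$:
>
> 1. Stop if $|W|>\Lambda$ or if there have been more than $M$ rejections.
> 2. Draw a guess $Z\sim\mu_v$.
> 3. With probability $q$, *skip* the node: insert nothing, and set $C'=Z$ and $\sigma\leftarrow\sigma+Z$.
> 4. Otherwise, insert the list and observe its total size $C$. If $\sigma>0$, put $\widetilde W=W+2\Lambda(Z-C)/\sigma$, and with probability $\min\{1,e^{|W|-|\widetilde W|}\}$ *accept*: set $C'=Z$ and $W\leftarrow\widetilde W$. If $\sigma=0$ or the guess is not accepted, *reject*: set $C'=C$.
> 5. Follow the branch of the plan for size $C'$.

The reserve is $\sigma(W+\Lambda)/(2\Lambda)$. Skipping nodes builds up a reserve when no extra capacity is provided.

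**Proposition 4** *Let $0<\epsilon\le1/2$. Consider a plan with capacity $b$ and value $V$, in which paths have at most $H$ nodes, each node has at most $\Delta$ children, and $g\le\bar g$. In each case below, the parameters and the internal randomness of* `Compress` *can be fixed so that it acts at no more than $H(H\Delta+1)^M$ different nodes.*

*(a) If every list has size at least $\theta$, where $0<\theta\le b$, it earns at least $(1-\epsilon)V-2\epsilon\bar g$ with capacity $b$, and $M=O\big(\epsilon^{-1}\Lambda(\Lambda+\log(b/\theta))\big)$.*

*(b) With capacity $(1+\epsilon)b$, it earns at least $V-2\epsilon\bar g$ without skipping any node, and $M=O\big(\Lambda(\Lambda+\epsilon^{-1})\big)$.*

## 6 ANALYSIS

We now apply Proposition 4 to plans derived from an optimal policy. All proofs are in the supplementary material. The first bound uses no extra capacity and does not depend on $K$, $s$ or $\Psi$.

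**Theorem 5** *For every instance with $v^*>0$ and every $0<\epsilon\le1/2$, there is a policy with $V_\Pi\ge(1-\epsilon)v^*$ and*
$$\log\mathrm{seq}(\Pi)=O\big(\min\{d\log(d/\epsilon),\ \epsilon^{-1}\log^3(d/\epsilon)\}\big).$$

With extra capacity, the number of blocks does not depend on $d$ either.

**Theorem 6** *For every instance and every $0<\epsilon\le1/2$, there is a policy for capacity $(1+\epsilon)B$ that has value at least $v^*-\epsilon\Psi(B)$ and has $\exp\big(O(\epsilon^{-1}\log^2(1/\epsilon))\big)$ blocks.*

By Theorem 1, the power of $1/\epsilon$ in this exponent is optimal. Note that the loss here is additive, whereas the guarantee of Li and Yuan (2013) is multiplicative and comes with an algorithm.

**Corollary 7** *Let $F(d,\epsilon)$ be the least number such that every instance of depth at most $d$ has an $\epsilon$-optimal policy with $\mathrm{cat}(\Pi)\le F(d,\epsilon)$. Whenever $\min\{d,1/\epsilon\}$ exceeds an absolute constant,*
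$$\Omega(\min\{d,1/\epsilon\})\ \le\ \log F(d,\epsilon)\ \le\ O\big(\min\{d,1/\epsilon\}\log^3(d/\epsilon)\big).$$
*The same bounds hold with $\mathrm{seq}$ in place of $\mathrm{cat}$.*

The upper bound is Theorem 5. The lower bound is Theorem 1, with $n$ the largest multiple of 4 that is at most $\min\{d/12,\,1/(12000\epsilon)\}$.

## 7 CONCLUSION

We have determined how many items a near-optimal stochastic knapsack policy may need, up to logarithmic factors in the exponent. Exponentially large output is unavoidable for any planner that returns a whole policy.

Our hard instances necessarily contain exponentially many items, so they do not give superpolynomial lower bounds in terms of $K$. For deterministic rewards, Theorem 2 gives only $\exp(\Omega(\epsilon^{-1/6}))$ items. The correct power of $1/\epsilon$ in that case remains open, as does the case of two sizes per item.

---

## Supplementary Material

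## A Proofs of the Lower Bounds

### A.1 Integer Sizes (Theorem 1)

All sizes are integers, so every capacity in $[B,B+1)$ gives the same problem. Large outcomes have size at least $7n$, so at most one of them fits. Say that a run *wins* if its first large outcome fits, and *loses* if that outcome overflows or there is no large outcome. Then $V_\Pi=6n\,P(\text{win})$. We write $u$ for the capacity used so far.

Generate the coins as follows. Draw a uniformly random set $X\subseteq[n]$, and let $c_j=1+\mathbf 1\{j\in X\}$. Coin $j$ has size $c_j$ with probability $\gamma^{c_j}$ and is large otherwise. Put $X_j=|X\cap\{j,\dots,n\}|$, with $X_{n+1}=0$, and define
$$\ell(y)=\frac{3+\gamma^y}{4},\qquad \lambda(X,z)=\frac{\gamma^{2n}}{2n}\sum_{J=1}^n\ell\big(X_{J+\mathbf 1\{J\notin z\}}\big).$$
Note that $3/4\le\ell\le1$, and that $\ell(y)-\ell(y+1)=p\gamma^y/4\le p/4$.

**Lemma 8** *Let $z(X)$ be any choice of a key for each $X$. There is a policy that, given $X$, loses with probability $\lambda(X,z(X))$.*

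*Proof:* For $j=1,\dots,n$, play coin $j$, followed by filler $j$ if the coin has size 1. All deadlines are met, so any large outcome wins. With probability $\gamma^{2n}$ there is no large outcome. In that case $u=2n$, the set $X$ has been observed, and the unplayed fillers are those indexed by $X$.

Now play key $z=z(X)$. It wins with probability $1/2$. Otherwise $u=4n+j$, where $j=J+\mathbf 1\{J\notin z\}$. Play the $X_j$ unplayed fillers of index at least $j$ in increasing order. Each meets its second deadline but not its first, so they win with total probability $\sum_{t<X_j}\gamma^tp/4=1-\ell(X_j)$. □

**Lemma 9** *Let $\mathcal Z$ be a non-empty set of keys that includes all keys in the catalogue of $\Pi$. Given $X$, the policy $\Pi$ loses with probability at least $\min_{z\in\mathcal Z}\lambda(X,z)$.*

*Proof:* First consider a state with $u>2n$ and no large outcome so far. Only an unplayed filler whose second deadline is at least $u$ can still win. Suppose that there are at most $y$ of these. For the $t$-th of them to win, the previous $t-1$ must be small, so it wins with probability at most $\gamma^{t-1}p/4$. Hence
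$$P(\text{lose from this state})\ge\ell(y)\ge3/4.\tag{2}$$

Fix $X$ and follow $\Pi$ up to its first key, supposing that every coin and filler is small. This is a deterministic sequence. A point on it with used capacity $u$ is reached with probability $\gamma^u$.

Suppose that this sequence starts no key at any $u\le2n$. Then it either stops at some $u\le2n$ or reaches $u\in\{2n+1,2n+2\}$. By (2), the probability of losing is at least $\frac34\gamma^{2n+2}\ge\frac12\gamma^{2n}$, which is at least $\lambda(X,z)$ for every $z$.

Otherwise, it starts a key $z\in\mathcal Z$ at $u=2n-a$, for some $a\ge0$. Call an earlier coin or filler *late* if it starts after its first deadline, and let $k$ be the total size of the late items. A late item whose small size is $x\in\{1,2\}$ overflows with probability at least $xp/2$. So the run loses before the key with probability at least $\gamma^{2n}kp/2$.

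Fix $j\in[n+1]$, and let $f$ be the number of fillers of index at least $j$ that are played before the key. Items of index below $j$ that are not late finish by time $2j-2$. Coins of index at least $j$ have total size at most $n-j+1+X_j$. Therefore
$$2n-a\le(2j-2)+k+(n-j+1+X_j)+f.$$
So the number $n-j+1-f$ of unplayed fillers of index at least $j$ is at most $X_j+a+k$.

If the key is small, it leads to $u=4n+j-a>2n$, where $j=J+\mathbf 1\{J\notin z\}$. Only fillers of index at least $j-a$ can then win, so (2) applies with $y=X_j+2a+k$. Using $\gamma^{-a}\ge1+ap$ and $\ell\ge3/4$, we obtain
$$\begin{aligned}
\frac{P(\text{lose}\mid X)}{\gamma^{2n}}&\ge\frac{kp}2+\frac{1+ap}2\,E_J\,\ell(X_j+2a+k)\\
&\ge\frac{kp}2+\frac12\Big(E_J\,\ell(X_j)-\frac{(2a+k)p}4+\frac{3ap}4\Big)\ \ge\ \frac12E_J\,\ell(X_j).
\end{aligned}$$
The last expression equals $\lambda(X,z)/\gamma^{2n}$. □

*Proof of Theorem 1:* Lemma 8 gives $v^*\ge3n$, so the claim is trivial unless $e^{n/32}\ge4$. Assume this, and suppose that $\mathrm{cat}(\Pi)\le\frac14e^{n/32}$. Choose $\mathcal Z$ as in Lemma 9 with $|\mathcal Z|\le\frac14e^{n/32}$. We can write
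$$\lambda(X,z)=\frac{\gamma^{2n}}{2n}\Big(\sum_{J=1}^n\ell(X_{J+1})-\frac p4\,S(X,z)\Big),\qquad S(X,z)=\sum_{J\in z\cap X}\gamma^{X_{J+1}}.$$
Since $\gamma^n\ge0.9$, we have $0.9|z\cap X|\le S(X,z)\le|z\cap X|$.

By Hoeffding's inequality, $P(|X|<n/4)\le e^{-n/8}\le1/4$, and $P(|z\cap X|\ge\frac34|z|)\le e^{-n/32}$ for each key $z$. Hence, with probability at least $1/2$, two things hold together. Some key is contained in $X$ and so has $S\ge0.9\,n/4$, while every $z\in\mathcal Z$ has $S\le0.75\,n/4$.

Apply Lemma 8 with the best key for each $X$, and apply Lemma 9 to $\Pi$. Since $\gamma^{2n}\ge0.8$,
$$v^*-V_\Pi\ \ge\ 6n\cdot\frac12\cdot\frac{0.8}{2n}\cdot\frac p4\cdot\frac{0.15\,n}4\ =\ 0.001125\ >\ 10^{-3}.\qquad\square$$

### A.2 Deterministic Rewards (Theorem 2)

**The instance.** Let $B=6n$ and $p=c_0B^{-5}$, where $c_0>0$ is a sufficiently small absolute constant. Put $\phi_j=2^{-j}/(8B)$, $\phi(Y)=\sum_{j\in Y}\phi_j$ and $\Phi=\phi([n])$. Different sets $Y\subseteq[n]$ have different values of $\phi(Y)$.

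Each size is an integer *coarse part* plus a *fine part*. Each item has one or two *homes*, and a *nominal* coarse size $Q$ that is uniform on the values listed below.

| Item | Homes | $Q$ | Fine part |
|---|---|---|---|
| Coin $j\in[n]$ | $2j-2$ | $1$ or $2$ | $\phi_j$ or $0$, respectively |
| Key $Y\subseteq[n]$ | $2n$ | $2n$ or $4n$ | $2\Phi-\phi(Y)$ or $\phi(Y)$, respectively |
| Pad $h\in\{4n,\dots,6n-1\}$ | $h$ | $1$ | $0$ |
| Filler $j\in[n]$ | $2j-1$ and $4n+2j-1$ | $1$ | $-2\phi_j$ |

For a coin, key or pad with home $h$, define
$$m=EQ,\qquad G(u)=E\sum_{k=0}^{Q-1}(u+k)^2,\qquad L(u)=G(u)-m(u-h)^2.$$
The function $L$ is affine, with slope $\kappa=G'(h)$. Since $h+Q\le B$, we have $0\le\kappa\le2Bm$ and $0\le L(B)\le3B^2m$. With probability $p\kappa$ the item has size $2B$, and otherwise it has its nominal size. Its reward is
$$r=m+\frac{pL(B)}{1-p\kappa}=m\big(1+O(pB^2)\big).$$

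Filler $j$ has the same $m$, $\kappa$ and $r$ as pad $4n+2j-1$, so $\kappa=8n+4j-2$. However, a portion $8np$ of the probability of size $2B$ is moved to a third size. This has coarse part $4n-2j+2$ and fine part $-2\phi_j$. We call the non-nominal outcomes *rare*.

Every item has at most three sizes. The least size is $1-1/(8B)$, so $d=B$. Each reward is at most twice the least size of its item. We halve all rewards at the end of the proof, which gives $\Psi(b)=b$.

Let $u$ now denote the coarse total so far. A run plays at most $B+1$ items, so its fine total is less than 1 in absolute value. An item therefore fits if it brings $u$ to less than $B$, and overflows if it brings $u$ to more than $B$. If it brings $u$ to exactly $B$, it fits unless the fine total is positive, which we call a *near miss*. We regard a run as over once $u=B$.

**A potential.** For $0\le u\le B$, let $F(u)=\sum_{k=u}^{B-1}k^2$ and $U(u)=B-u+pF(u)$. For an item with reward $r$ and actual coarse size $\bar C$, put
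$$A(u)=E\big[(r+U(u+\bar C))\,\mathbf 1\{u+\bar C\le B\}\big]-U(u).$$

**Lemma 10** *Let $u<B$. If $u$ is a home of the item, then $A(u)=O(p^2B^4m)$. Otherwise $A(u)\le-p+O(p^2B^4m)$.*

*Proof:* Suppose first that $u+Q\le B$ always holds. This includes every home, and every $u<B$ for pads and fillers. For a coin, key or pad,
$$(1-p\kappa)(r+B-u-m)-(B-u)=pL(B)-p\kappa(B-u)=pL(u),$$
and
$$(1-p\kappa)\,pEF(u+Q)-pF(u)=-pG(u)+O(p^2B^4m).$$
Adding these gives $A(u)=-pm(u-h)^2+O(p^2B^4m)$.

For a filler, let $h<h'$ be its homes and let $t=h+2n$ be their midpoint. The third size has coarse part $B-t+1$. Compared with pad $h'$, it adds $8np\,(t-u)_++O(p^2B^4)$ to $A(u)$. Since $(u-h')^2-(u-h)^2=8n(t-u)$, we get
$$A(u)=-p\min\{(u-h)^2,(u-h')^2\}+O(p^2B^4).$$
As $u$ is an integer and $m\ge1$, the claim follows in these cases.

It remains to treat a coin or key with $Q\in\{a,2a\}$ and $b=B-u<2a$. If $b<a$, then $A(u)=-U(u)\le-1$. If $b\ge a$, then $r=3a/2+O(pB^3)$ gives
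$$A(u)\le\tfrac12(r+b-a+pB^3)-b=\tfrac a4-\tfrac b2+O(pB^3)\le-\tfrac18\le-p.\qquad\square$$

*Proof of Theorem 2:* Telescoping the potential along a run gives
$$V_\Pi=U(0)+E\sum_tA_{i_t}(u_t)-E[\text{waste}],\tag{3}$$
where item $i_t$ is started at $u_t$. The waste is $U(u)\ge1$ if the policy stops at some $u<B$. It is $r\ge1$ if the run ends in a near miss of an item with reward $r$, and it is 0 otherwise.

Say that a run has a *fault* if it has positive waste or starts an item away from its homes. In any run, the sum of $m$ over the played items is at most $2B$. Indeed, each item that fits has $m\le\frac32\bar C$, and the last item has $m\le B/2$. So Lemma 10 and (3) give
$$V_\Pi\le U(0)-p\,P(\text{fault})+O(p^2B^5).\tag{4}$$
They also show that a policy that never has a fault has value $U(0)+O(p^2B^5)$.

*A policy without faults.* Play the coins in order, and follow each short coin $j$ by filler $j$. Suppose that no outcome is rare. Let $Y$ be the set of short coins, and call the resulting history $\mathcal H_Y$. It ends at $u=2n$ with fine total $-\phi(Y)$. Now play key $Y$.

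If the key is long, then $u=B$ and the fine total is 0. If it is short, then at each $u=4n,\dots,6n-1$ play the unplayed filler with home $u$ if there is one, and otherwise play pad $u$. The final fine total is
$$-\phi(Y)+\big(2\Phi-\phi(Y)\big)-2\big(\Phi-\phi(Y)\big)=0.$$
If a filler takes its third size at its first home, then $u=4n+1$ and the fine total is negative, so we finish with pads. Every other rare outcome brings $u$ above $B$, which is not a fault. Hence $v^*\ge U(0)-O(p^2B^5)$.

*Other policies.* Say that $\Pi$ *answers* $Y$ if it produces $\mathcal H_Y$ and then plays key $Y$, when the short coins are $Y$ and no outcome is rare. Suppose that $\Pi$ does not answer $Y$, and consider its run with only nominal outcomes.

Each $u<2n$ is the home of exactly one item, and only keys have home $2n$. So the run either has a fault, or produces $\mathcal H_Y$ and then plays a key $Y'\ne Y$. If $\phi(Y')>\phi(Y)$, the long outcome of this key is a near miss. If $\phi(Y')<\phi(Y)$, consider its short outcome. To avoid a fault, the run must then continue with pads and unplayed fillers until $u=B$. Its fine total is then at least
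$$-\phi(Y)+\big(2\Phi-\phi(Y')\big)-2\big(\Phi-\phi(Y)\big)=\phi(Y)-\phi(Y')>0,$$
which is again a near miss. So, given $Y$, the nominal run has a fault with probability at least $1/2$.

An item is rare with probability $p\kappa\le2pBm$, independently of its nominal size. The actual run therefore differs from the nominal run with probability at most $4pB^2$. If $\Pi$ answers at most half of the sets $Y$, then $P(\text{fault})\ge\frac14-4pB^2$. For small $c_0$, inequality (4) then gives $V_\Pi\le v^*-p/5$.

After the rewards are halved, this gap is $p/10$. Choose $c$ so that $cn^{-5}=p/11$. Then every policy with $V_\Pi\ge v^*-cn^{-5}$ answers more than $2^{n-1}$ sets, and the corresponding keys are all in its catalogue. □

### A.3 The Number of Policies (Corollary 3)

Take the instance of Appendix A.2, and keep the labels of the $4n$ coins, fillers and pads fixed. Place the $k=2^n$ keys among the other $K'=K-4n\ge\max\{k,K/2\}$ labels by a uniformly random injection. Give the remaining labels size $2B$ and reward 0, so that playing one of them is the same as stopping.

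The histories $\mathcal H_Y$ do not depend on the injection. So a fixed policy responds to each of them with a fixed label, or stops. To have value at least $v^*-cn^{-5}$, it must respond with the label of key $Y$ for at least $k/2$ sets $Y$. The probability of this is at most
$$\binom{k}{k/2}\Big(\frac2{K'}\Big)^{k/2}\le\Big(\frac8{K'}\Big)^{k/2}\le\Big(\frac{16}K\Big)^{2^{n-1}}.$$
Averaging over $w$ shows that some injection satisfies the first claim. For the second claim, take $w$ to be uniform on the class. □

## B Proofs of the Upper Bounds

### B.1 Compression (Proposition 4)

In case (a), take $q=\epsilon$ and start with $\sigma=0$. In case (b), take $q=0$ and $\sigma=\epsilon b$. For the analysis, we continue steps 2–5 to the end of the plan, drawing the sizes $C$ even after the real policy has stopped. Note that $\Lambda>1$.

**The path has the correct law.** We show by induction that $W$ has the Laplace law, given all earlier skip decisions and values of $C'$. This information determines $v$ and $\sigma$. The current skip decision, $C$ and $Z$ are independent of each other and of the whole past. It is enough to show that, given the skip decision, $(W,C')$ has law $\text{Laplace}\otimes\mu_v$ after the step.

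This is immediate for a skip and when $\sigma=0$. Otherwise, consider the map
$$T(w,x,z)=\big(w+2\Lambda(z-x)/\sigma,\ z,\ x\big).$$
It is an involution, and it preserves the measure $dw\,\mu_v(dx)\,\mu_v(dz)$. Accepting applies $T$ to $(W,C,Z)$, and rejecting leaves this triple unchanged. The accepted mass has density $\frac12\min\{e^{-|w|},e^{-|\tilde w|}\}$, where $\tilde w$ is the first coordinate of $T(w,x,z)$. This density is invariant under $T$. So the step preserves the law of the triple, whose first two coordinates afterwards are $(W,C')$.

The values $C'$ therefore generate a path with exactly the law specified by the plan. Moreover, the probability that $|W|>\Lambda$ at some node is at most $He^{-\Lambda}\le\epsilon/H$.

**There is enough capacity.** Until the policy stops, the initial capacity minus the total size of the inserted lists is at least
$$b_v+\sigma\,\frac{W+\Lambda}{2\Lambda}.$$
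This holds at the root if $W\le\Lambda$, and each kind of step preserves it.

- A skip lowers $b_v$ by at least $Z$. It raises the second term by at most $Z$, because $W\le\Lambda$.
- An acceptance uses capacity $C$, lowers $b_v$ by at least $Z$, and changes the second term by $Z-C$.
- A rejection uses capacity $C$ and lowers $b_v$ by at least $C$.

Whenever the test in step 1 is passed, we have $W\ge-\Lambda$. So no overflow has occurred, and at least $b_v$ capacity remains. The conditional expected reward at that node is at least $(1-q)g(v)$.

**Rejections are rare.** At step $t$, let $a_t=\int\min\{1,x/\sigma\}\,\mu_v(dx)$. Here and below, such a minimum is read as 1 when $\sigma=0$. Let $x_t$ be the indicator of a rejection. Given the whole past, including $W$,
$$P(x_t=1)\le E\min\{1,\,2\Lambda|Z-C|/\sigma\}\le4\Lambda a_t.$$

In case (a), put $y_t=\mathbf 1\{\text{skip}\}\min\{1,Z/\sigma\}$ and $\beta=\epsilon$. The first skip makes $\sigma\ge\theta$, each later skip raises $\log_2\sigma$ by at least $y_t$, and $\sigma\le b$ at every node. Allowing 1 each for the first skip and the last step, we have $\sum_ty_t\le L:=2+\log_2(b/\theta)$.

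In case (b), put $y_t=\min\{1,C/\sigma\}$ and $\beta=1$. All inserted lists except possibly the last fit in capacity $(1+\epsilon)b$, so $\sum_ty_t\le L:=2+1/\epsilon$.

In both cases the sums run over the steps at which the policy acts, and $E[y_t\mid\text{past}]=\beta a_t$. Let $\alpha=\beta/(16\Lambda)$. We have $e^{-y}\le1-y/2$ on $[0,1]$ and $e^\alpha-1\le2\alpha$. Conditionally on the past,
$$Ee^{\alpha x_t-y_t}\le Ee^{-y_t}+(e^\alpha-1)P(x_t=1)\le1-\frac{\beta a_t}2+8\alpha\Lambda a_t=1.$$
So $\exp\big(\sum_t(\alpha x_t-y_t)\big)$ has expectation at most 1. With $M=\lceil(L+\Lambda)/\alpha\rceil$, Markov's inequality gives
$$P\Big(\sum_tx_t>M\Big)\le e^{L-\alpha M}\le\epsilon/H.$$
This $M$ has the stated order in both cases.

**Value and size.** Step 1 stops the policy with probability at most $2\epsilon/H$, and $g$ sums to at most $H\bar g$ along any path. The expected reward is therefore at least $(1-q)(V-2\epsilon\bar g)$.

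Draw all the internal randomness in advance. It consists of the initial $W$ and, for each node, a guess, a skip decision and a uniform variable for the acceptance test. Some outcome of these draws has at least the average value, and we fix it.

The branch taken at a node is now predetermined unless there is a rejection. So a node at which the policy acts is determined by its depth, together with the times and branches of at most $M$ rejections. There are at most $H(H\Delta+1)^M$ such nodes. □

### B.2 No Extra Capacity (Theorem 5)

Let $V(S,b)\in[0,v^*]$ be the optimal future reward when the set $S$ has been played and capacity $b$ remains. Put $\eta=\epsilon v^*/d$.

We build a plan with root $(\emptyset,B)$. A node $(S,b)$ has capacity $b$ and carries an optimal next item $i$. Group the sizes $x\le b$ of this item by the value of $\lfloor V(S\cup\{i\},b-x)/\eta\rfloor$. A group with largest member $x^*$ leads to the child $(S\cup\{i\},b-x^*)$. The plan ends instead if that child has value 0, or if $x>b$.

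Each step lowers the capacity by at least $\theta$, so paths have at most $d$ nodes. Each node has at most $\Delta=\lfloor d/\epsilon\rfloor+1$ children. Each step loses at most $\eta$ in the Bellman equation, so the plan has value at least $(1-\epsilon)v^*$.

Following the plan directly gives a policy with at least this value and with $\mathrm{seq}\le d\Delta^d$. This is the first bound.

For the second bound, apply Proposition 4(a) with $H=d$, $\bar g=v^*$ and $B/\theta<d+1$. The resulting value is at least $(1-4\epsilon)v^*$, and $M=O(\epsilon^{-1}\log^2(d/\epsilon))$. Since the skips are fixed, a sequence of played items is determined by the node of its last item. Hence $\log\mathrm{seq}=O(M\log(d/\epsilon))$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. □

*Remark.* If items could be reused with fresh outcomes, $V$ would depend on $b$ alone. For each value of $\lfloor V(b)/\eta\rfloor$, we could use the item that is optimal at the least capacity with that value. This loses at most $\eta$ per step and needs at most $d/\epsilon+1$ items, as claimed in Section 1.

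### B.3 Block Policies (Theorem 6)

Scale so that $B=\Psi(B)=1$. It suffices to obtain extra capacity $O(\epsilon)$ and loss $O(\epsilon)$ when $1/\epsilon\ge5$ is an integer. All capacities below are less than 2.

Set the reward to zero on outcomes of size above 1, and cap all sizes at 2. This leaves $v^*$ unchanged and does not increase the value of any policy. Every reward is now at most 1. Outcomes of total size $x$ have total reward at most $1+2x$, because those of size at most 1 can be split into at most $1+2x$ groups, each of total size at most 1.

**Rounding.** Let $\rho=\epsilon^3$. Round each size $C_i$ at random to an adjacent multiple $\tilde C_i$ of $\rho$, so that $E[\tilde C_i\mid R_i,C_i]=C_i$.

Consider a run from any state, in either the original or the rounded instance. The played items, including an overflowing one, have total size at most 4 in that instance. By optional stopping, the original and the rounded totals both have mean at most 4. Hence the rewards of these items have expected total at most 9.

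The accumulated rounding error is a martingale whose increments have conditional variance at most $\rho EC_i$. Its second moment is at most $4\rho$, so by Doob's inequality it ever exceeds $\epsilon$ in absolute value with probability at most $4\epsilon$. From the item at which this first happens, the expected reward is at most $1+9$.

Thus a policy for either instance can be run on the other with extra capacity $\epsilon$ and loss at most $40\epsilon$. In one direction the policy does its own rounding. In the other it is shown the unrounded sizes of played items, which cannot raise the optimal value of the rounded instance. In particular, the rounded instance with capacity $1+\epsilon$ has optimal value at least $v^*-40\epsilon$.

**Blocks.** In this rounded instance, let $V(S,b)\le9$ be the optimal value function. Fix an optimal rule that depends only on $(S,b)$ and does not stop while items remain. Give item $i$ the weight $P(\tilde C_i>0)+ER_i$, and let $\eta=\epsilon^4$.

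At a state $(S,b)$, list the unplayed items in the order in which the rule would play them if all their sizes were zero. The block at $(S,b)$ is the shortest prefix of weight at least $\eta$, or the whole list if there is no such prefix. Inserting the block and branching on its total size defines a plan with $\Delta\le2/\rho$ and $g\le9$.

A block departs from the optimal rule only if a non-zero size occurs before its last item, which has probability at most $\eta$. Suppose that this happens without an overflow, leaving the state $(S',b')$ and a set $T$ of items still to be inserted. By simulating the items of $T$, we see that
$$V(S'\cup T,b')\ge V(S',b')-\sum_{i\in T}ER_i.$$
Also, inserting $T$ leaves the capacity unchanged except with probability at most $\sum_{i\in T}P(\tilde C_i>0)$. So a block of weight $\omega$ loses at most $9\eta\omega$ in the Bellman equation.

Once a block is begun, each of its items is played with probability at least $1-\eta\ge1/2$. The played items have expected total weight at most $(2/\rho+1)+9$. So the blocks that are begun have expected total weight $O(\epsilon^{-3})$, and the total loss is $O(\epsilon)$.

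Every block except the last has weight at least $\eta$, so the expected number of blocks in a run is $O(\epsilon^{-7})$. By Markov's inequality, cutting the plan off at depth $H=\epsilon^{-8}$ loses a further $O(\epsilon)$.

**Compression.** Apply Proposition 4(b) to this plan. Here $\Lambda=O(\log(1/\epsilon))$ and $M=O(\epsilon^{-1}\log(1/\epsilon))$. We obtain a policy for the rounded instance with capacity $(1+\epsilon)^2$ and value at least $v^*-O(\epsilon)$, whose number of blocks is at most
$$H(H\Delta+1)^M=\exp\big(O(\epsilon^{-1}\log^2(1/\epsilon))\big).$$
Finally, run this policy on the original instance with capacity $(1+\epsilon)^2+\epsilon\le1+4\epsilon$, and fix the rounding randomness at an outcome with at least the average value. This loses at most $40\epsilon$ more and creates no new blocks. □
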